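\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newcommand{\cN}{\mathcal{N}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Simplifying the Analysis of the Gaussian Mechanism:\\ Exact Calibration from a Pointwise Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The analytic Gaussian mechanism of Balle and Wang rests on an exact criterion for Gaussian noise to provide $(\varepsilon,\delta)$-differential privacy. The usual proofs first find the exact privacy of a pair of inputs, and then show that it gets worse as their means move apart. We give a proof that replaces both stages with one pointwise inequality between densities, which holds because a concave quadratic on an interval is smallest at an endpoint. Integrating the inequality gives sufficiency, and a half-space with a fixed threshold gives necessity. The proof covers every dimension, all $\varepsilon \geq 0$ and $\delta \in [0,1]$, and sensitivities that are not attained. It uses no privacy loss variables, derivatives, trade-off functions or post-processing.
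\end{abstract}

\section{Introduction}

Adding Gaussian noise to a statistic is one of the oldest ways to obtain approximate differential privacy (DP) \citep{dwork2006our}. Since every excess of noise costs accuracy, one wants to know precisely how much a given guarantee requires. \citet{balle2018improving} answered this with a necessary and sufficient condition involving two values of the Gaussian distribution function. Their condition has since been derived again through hypothesis testing \citep{dong2022gaussian}, through privacy loss distributions \citep{steinke2022composition}, and as a case of a result on log-concave noise \citep{vinterbo2022differential}.

This note gives a simpler proof. The formula in the condition is easy to obtain for two Gaussians whose means are exactly one sensitivity apart. The remaining work is to cover the pairs that are closer together, and Section~\ref{sec:limitations} recalls how existing arguments do this. In Section~\ref{sec:pointwise} we observe that those pairs can be disposed of before anything is integrated. What is left is one lemma about densities and a short deduction, neither of which relies on an earlier result in differential privacy.

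\section{Limitations of the Existing Proofs}\label{sec:limitations}

Fix a set $\X$ of inputs and a symmetric relation $\simeq$ specifying which of them are neighbours. For $\varepsilon \geq 0$ and $\delta \in [0,1]$, a mechanism $M$ with values in $\R^d$ is called $(\varepsilon,\delta)$-DP when
\begin{align}\label{eqn:DP}
\Pr[M(x) \in S] - e^{\varepsilon}\, \Pr[M(x') \in S] \leq \delta
\end{align}
for all $x \simeq x'$ and all measurable $S \subseteq \R^d$. We write $\Phi$ for the standard Gaussian distribution function and $\norm{\cdot}$ for the Euclidean norm. The result to be proved is Theorem~8 of \citet{balle2018improving}.

\begin{theorem}[Analytic Gaussian Mechanism]\label{thm:main}
Suppose $f : \X \to \R^d$ has sensitivity $\Delta = \sup_{x \simeq x'} \norm{f(x) - f(x')} \in (0,\infty)$, and let $M(x) = f(x) + Z$, where $Z \sim \cN(0,\sigma^2 I)$ and $\sigma > 0$.\footnote{The conditions on $\Delta$ and $\sigma$ only say that \eqref{eqn:criterion} is defined. If $\Delta = 0$, neighbours have the same output distribution and $M$ is $(0,0)$-DP.} Given $\varepsilon \geq 0$ and $\delta \in [0,1]$, the mechanism $M$ is $(\varepsilon,\delta)$-DP if and only if $\delta \geq \delta_*$, where
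\begin{align}\label{eqn:criterion}
\delta_* = \Phi\left(\frac{\Delta}{2\sigma} - \frac{\varepsilon\sigma}{\Delta}\right) - e^{\varepsilon}\, \Phi\left(-\frac{\Delta}{2\sigma} - \frac{\varepsilon\sigma}{\Delta}\right) \enspace.
\end{align}
\end{theorem}

The criterion mentions only $\Delta$, whereas \eqref{eqn:DP} must hold at every distance $D = \norm{f(x) - f(x')} \in [0,\Delta]$ that occurs. We know of three established ways to bridge this gap.

\subsection{Proofs by Privacy Loss}

\citet{balle2018improving} use four preliminary results. They find the law of the privacy loss variable (their Lemma~3), characterize DP by the tails of two such variables (Theorem~5), and evaluate those tails (Lemma~6). This yields \eqref{eqn:criterion} with $D$ in place of $\Delta$. That expression is not visibly monotone in $D$, so they differentiate it and use a cancellation between two Gaussian densities (Lemma~7). The account of \citet[Corollary~8]{steinke2022composition} follows the same route for $d = 1$, and asserts the monotonicity at the point where it is needed.

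\subsection{Proofs by Hypothesis Testing}

\citet[Section~2]{dong2022gaussian} use the Neyman--Pearson lemma to find the least type~II error at each level $\alpha$, namely $\Phi(\Phi^{-1}(1-\alpha) - D/\sigma)$. Here monotonicity in $D$ is evident, but returning to $(\varepsilon,\delta)$ takes an optimization over $\alpha$.

This argument can be trimmed by indexing tests by their thresholds, which gives the shortest alternative to our proof that we know. One shows that the worst event at distance $D > 0$ is a half-space with threshold $D/2\sigma - \varepsilon\sigma/D$. One then keeps this half-space fixed while increasing $D$ to $\Delta$, and uses optimality a second time to change the threshold. Even this version solves the extremal problem at every distance, and it has to set aside $D = 0$, where the threshold is undefined.

\subsection{Proofs by Post-Processing}

A folklore argument takes $\rho = D/\Delta$ and applies the random map $y \mapsto \rho y + \sqrt{1-\rho^2}\, Z'$, with $Z'$ an independent copy of $Z$. This turns a pair of Gaussians at distance $\Delta$ into a pair at distance $D$. On top of the calculation at distance $\Delta$, it needs an auxiliary mechanism, the law of a sum of independent Gaussians, and the preservation of \eqref{eqn:DP} under randomized maps.

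\section{The Pointwise Argument}\label{sec:pointwise}

Our proof keeps the calculation at distance $\Delta$, which all of the arguments above contain in some form, and adds only one remark about a quadratic. Dividing the output by $\sigma$ changes neither its privacy nor the ratio $\Delta/\sigma$, so from now on $\sigma = 1$. Let $p$ be the density of $\cN(0,I)$ and put $a = \Delta/2 - \varepsilon/\Delta$, so that $\delta_* = \Phi(a) - e^{\varepsilon}\Phi(a - \Delta)$. For a unit vector $u$ define
\begin{align*}
g_s(z) = p(z) - e^{\varepsilon} p(z - s u) \enspace, \qquad H = \{ z \in \R^d : \ip{z}{u} \leq a \} \enspace.
\end{align*}
When $f(x') = f(x) + Du$, the left side of \eqref{eqn:DP} is an integral of $g_D$. The next lemma says that a single non-negative function lies above all these integrands.\footnote{The complete proofs of Lemma~\ref{lem:pointwise} and Theorem~\ref{thm:main} are in Appendix~\ref{app:proofs}.}

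\begin{lemma}\label{lem:pointwise}
If $0 \leq D \leq \Delta$, then $g_D \leq \max\{0, g_\Delta\} = g_\Delta \one_H$ at every point of $\R^d$.
\end{lemma}

The geometric reason is as follows. A point where $g_D$ is positive must be closer to $0$ than to $Du$, because $e^{\varepsilon} \geq 1$. Moving the second mean onward from $Du$ to $\Delta u$ therefore takes it farther from that point, and the excess density there grows. The inequality $g_D \leq g_\Delta$ can fail, but only at points where $g_D \leq 0$, and those do no harm.

Both directions of Theorem~\ref{thm:main} now come from the same half-space. The majorant $g_\Delta \one_H$ has integral $\delta_*$, so no event does worse than $\delta_*$. Conversely, the integral of $g_D$ over $H$ tends to $\delta_*$ as $D \to \Delta$. For $D < \Delta$ we never determine the worst event or the exact privacy, so no monotonicity of the resulting formula has to be proved. We never divide by $D$, so $D = 0$ is not a special case.

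\paragraph{Related work.}
Theorem~\ref{thm:main} is due to \citet{balle2018improving}, and our contribution is only its proof. Bounding the left side of \eqref{eqn:DP} by the integral of a positive part is standard: it underlies the divergence formulation of DP by \citet{barthe2013beyond}, as well as Theorem~5 of Balle and Wang. The set $H$ is the usual likelihood ratio test at distance $\Delta$. Comparing shifts of a density through unimodality goes back at least to \citet{anderson1955integral}.

That the largest shift is the worst is also known for other noise distributions. \citet[Lemma~1]{vinterbo2022differential} treats symmetric log-concave noise on the line using monotone likelihood ratios. \citet[Lemma~4.2]{wei2026asymptotic} treat spherical generalized gamma noise using the fact that its density decreases with the radius, a property also exploited by \citet{alghamdi2023optimal}. \citet[Lemma~3.5]{zhang2026scale} treat generalized Gaussian noise. These results are stated for integrated quantities. An observation as elementary as the inequality in Lemma~\ref{lem:pointwise} may well occur within such arguments, but we do not know of a proof of Theorem~\ref{thm:main} built on it.

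\section{Conclusion and Discussion}

The exact calibration of Gaussian noise follows from one inequality between densities and one half-space integral. The monotonicity lemma of the original proof becomes a consequence. Indeed, taking $E = \{z : \ip{z}{u} \leq D/2 - \varepsilon/D\}$ in \eqref{eqn:upper} below shows that \eqref{eqn:criterion} does not increase when $\Delta$ is replaced by any $D \in (0,\Delta]$.

The argument also shows how little the reduction to the largest shift depends on the noise. If $p$ is any density with convex superlevel sets, then $p(z - Du) \geq \min\{p(z), p(z - \Delta u)\}$, and so $g_D \leq \max\{0,g_\Delta\}$ still holds. This includes Cauchy noise, whose likelihood ratios are not monotone. The Gaussian form is needed only to identify $H$ and to integrate over it.

\appendix

\section{Proofs}\label{app:proofs}

We keep the normalization $\sigma = 1$ and the notation $p$, $a$, $g_s$, $H$ of Section~\ref{sec:pointwise}.

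\begin{proof}[Proof of Lemma~\ref{lem:pointwise}]
Expanding $\norm{z - su}^2$ gives
\begin{align*}
g_s(z) = p(z) \left(1 - e^{\varepsilon + s \ip{z}{u} - s^2/2}\right) \enspace.
\end{align*}
The exponent is concave in $s$, so on $[0,\Delta]$ it is smallest at an endpoint, and hence $g_D \leq \max\{g_0, g_\Delta\}$. At $s = 0$ the exponent is $\varepsilon \geq 0$, so $g_0 \leq 0$. At $s = \Delta$ it is $\Delta(\ip{z}{u} - a)$, so $g_\Delta(z) \geq 0$ exactly when $z \in H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $x \simeq x'$, write $f(x') = f(x) + Du$ with $\norm{u} = 1$ and $0 \leq D \leq \Delta$. For the event $S = f(x) + E$, condition \eqref{eqn:DP} reads $\int_E g_D \leq \delta$. Since $\ip{Z}{u} \sim \cN(0,1)$, for every $s$ we have
\begin{align}\label{eqn:half}
\int_H g_s = \Pr[Z \in H] - e^{\varepsilon}\, \Pr[Z + su \in H] = \Phi(a) - e^{\varepsilon}\, \Phi(a - s) \enspace.
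\end{align}
By Lemma~\ref{lem:pointwise} and \eqref{eqn:half}, every measurable $E$ satisfies
\begin{align}\label{eqn:upper}
\int_E g_D \leq \int_{\R^d} \max\{0, g_\Delta\} = \int_H g_\Delta = \delta_* \enspace,
\end{align}
so $M$ is $(\varepsilon,\delta)$-DP whenever $\delta \geq \delta_*$.

Conversely, if $M$ is $(\varepsilon,\delta)$-DP, then taking $E = H$ gives $\Phi(a) - e^{\varepsilon}\Phi(a - D) \leq \delta$ for every pair of neighbours. The number $a$ does not depend on the pair, and by the definition of $\Delta$ there is a sequence of pairs with $D \to \Delta$. As $\Phi$ is continuous, $\delta_* \leq \delta$.
\end{proof}

\end{document}
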